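# Reliability, chaos and phase-slip avalanches of a noisy active rotator in the limit of slow feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an active rotator with slowly adapting feedback repeats its spikes and bursts when it receives the same noise twice. The drive $I_0$, the noise intensity $D>0$ and the control gain $\eta\neq0$ are fixed, and the adaptation rate $\varepsilon$ is sufficiently small. We prove that the top Lyapunov exponent is $-(1+\eta)\varepsilon$, up to a correction of order $\varepsilon^2\ln(1/\varepsilon)$ whose coefficient we compute. The leading term depends on neither $I_0$ nor $D$, and it differs from the eigenvalue of every fixed point of the averaged equation. For $\eta>-1$, including the region of stochastic bursting, any two solutions synchronize almost surely. For $\eta<-1$ the system is chaotic, although for $I_0\le1$ the averaged equation has a globally attracting hyperbolic fixed point. The discrepancy is carried by phase slips. For two solutions whose feedback variables initially differ by $O(\varepsilon)$, the slips converge in finite-dimensional distributions to a signed Hawkes process. For positive gain, its branching ratio equals one exactly at the folds of the averaged equation, where the number of extra spikes has a power law with exponent $3/2$.

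> Averaging tells us where a slow variable spends its time. One would expect it also to tell us how fast a small perturbation is forgotten, at least when the fast variable forgets its own initial state. For a basic model of an excitable unit with adaptation, this expectation is wrong, and it can give the wrong sign. The averaged equation includes the response of the firing rate to the perturbation. In a single trial, however, that response comes in whole spikes, and a very small perturbation usually produces none. The typical trial and the average over trials therefore relax at different rates. We compute both rates and the branching process of extra spikes that connects them.

## I. Introduction

A driven system is called reliable if repeated presentations of one input eventually produce the same output, whatever the initial state. Neurons can respond reliably to fluctuating currents [1], and weak common noise typically synchronizes uncoupled oscillators [2]. Coupling or shear can destroy this property [3,4], and delayed feedback can modify it [5]. Reliability concerns pairs of trajectories, so it cannot be read off from the statistics of a single one.

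Franović, Yanchuk, Eydam, Bačić and Wolfrum [6] studied the single-trajectory statistics of the system

$$d\varphi=(I_0+\mu-\sin\varphi)\,dt+\sqrt D\,dW,\tag{1}$$

$$\dot\mu=\varepsilon b(\varphi,\mu),\qquad b=-\mu+\eta(1-\sin\varphi),\tag{2}$$

where $W$ is a Wiener process. Put $a=1+\eta$. In the slow time $T=\varepsilon t$, stochastic averaging gives

$$\bar\mu'=B(\bar\mu),\qquad B(\mu)=-a\mu+\eta\,(1-I_0+\Omega(\mu)),\tag{3}$$

where $\Omega(\mu)$ is the mean frequency of (1) at frozen $\mu$. Numerically, they found a bistable region bounded by two folds, in which the full system bursts by switching between two metastable states. They also used negative gains to suppress coherence resonance. Related forms of bistability and bursting occur with event-triggered and delayed feedback [7,8].

We ask whether these spikes and bursts are reliable. The frozen rotator has a negative Lyapunov exponent. Near a stable fixed point $\mu^*$ of (3), the natural guess for the top exponent is therefore

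$$\varepsilon B'(\mu^*)=-a\varepsilon+\varepsilon\eta\,\Omega'(\mu^*).\tag{4}$$

We show that the second term is absent. It describes rare phase slips, which infinitesimal perturbations do not produce.

The closest earlier phenomenon occurs in deterministic fast-slow maps with an expanding fast variable. There the central exponent can be positive at a sink of the averaged equation, as observed by De Simoi and Liverani and studied further with their coauthors [9–11]. Our results show that this can also happen for a *synchronizing* fast variable with additive noise, and they give the exact threshold.

The logarithmic correction is a singularity of the type predicted by Derrida and Hilhorst [12], in the borderline case of tail exponent one. For their independent positive matrices with bounded disorder, Havret [13] proved upper and lower bounds of this order. The asymptotics is known in a solvable white-noise limit [14]. We obtain the coefficient for a different linear system, which has correlated coefficients and need not preserve positivity. Finally, the passage from a diffusion to a jump process resembles the strong-noise limit of quantum trajectories [15,16]. The proofs in [16] use one-dimensional scale functions, whereas our two-point motion is four-dimensional and its jumps change their own rate.

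Section II collects properties of a single trajectory. Section III gives the Lyapunov exponent. Section IV treats finite perturbations: the slip process, the threshold for reliability, and the number of extra spikes. The longer proofs are in the appendices.

## II. Slow-fast analysis of a single trajectory

Throughout, $I_0\in\mathbb R$, $D>0$ and $\eta\ne0$ are fixed. Let $J$ be a compact interval with $0$ and $2\eta$ in its interior. Every solution enters $\mathcal X=S^1\times J$ and stays there. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ are independent of $\varepsilon$.

The system has a unique stationary distribution $\nu_\varepsilon$. Indeed, $\partial_\varphi$ and its first two brackets with the drift span the plane everywhere, so the process is strong Feller by Hörmander's theorem. Distinct ergodic distributions then have disjoint supports. But every support contains $(0,\eta)$, because the noise can hold $\varphi$ near zero for any length of time.

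### A. Stochastic averaging

Write $F=I_0+\mu-\sin\varphi$ and $L=\frac D2\partial_\varphi^2+F\partial_\varphi$. The frozen equation has a smooth positive stationary density $\rho(\varphi,\mu)$, which satisfies

$$F\rho-\tfrac D2\partial_\varphi\rho=\Omega/2\pi.\tag{5}$$

Denote the corresponding average by $\langle\cdot\rangle_\mu$. For smooth $g(\varphi,\mu)$, the equation $L\psi=g-\langle g\rangle_\mu$ has a smooth periodic solution. Along solutions of (1)–(2), Itô's formula gives

$$\int_u^t(g-\langle g\rangle_\mu)\,dt'=\psi\Big|_u^t-\sqrt D\int_u^t\partial_\varphi\psi\,dW-\varepsilon\int_u^t b\,\partial_\mu\psi\,dt'.\tag{6}$$

With $g=b$ and Gronwall's inequality, this yields the usual convergence $\mu(T/\varepsilon)\to\bar\mu(T)$ in probability. In the stationary state it yields

$$\int g\,d\nu_\varepsilon=\int\langle g\rangle_\mu\,d\nu_\varepsilon+O(\varepsilon).\tag{7}$$

For strong negative feedback, the averaged equation shows no instability.

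**Proposition 1.** *If $I_0\le1$ and $\eta<-1$, then (3) has exactly one fixed point $\mu^*$. It attracts all solutions, and $B'(\mu^*)<0$.*

The proof is in Appendix D.

### B. Contraction and phase sensitivity of the frozen rotator

Define

$$\gamma(\mu)=\langle\cos\varphi\rangle_\mu,\qquad h(\varphi,\mu)=2\pi\rho(\pi-\varphi,\mu),\qquad\Theta(\varphi,\mu)=\int_0^\varphi h(\phi,\mu)\,d\phi.$$

The Lyapunov exponent of the frozen rotator is $-\gamma$. The function $\Theta$ is a phase with constant mean speed, as in [17].

**Lemma 1.** *We have $\gamma>0$, $L\Theta=\Omega$ and $\Omega'=\langle h\rangle_\mu>0$. There is a smooth periodic function $k$ such that*

$$(L-\cos\varphi)h=0,\qquad(L-\cos\varphi)k=h\cos\varphi+\gamma.\tag{8}$$

*Proof.* Integration by parts and (5) give

$$\gamma=\int F\,\partial_\varphi\rho\,d\varphi=\frac D2\int\frac{(\partial_\varphi\rho)^2}{\rho}\,d\varphi.$$

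This is positive because $\rho$ is not constant.

The function $F$ is invariant under $\varphi\mapsto\pi-\varphi$. Hence (5) becomes $\frac D2\partial_\varphi h+Fh=\Omega$, which is $L\Theta=\Omega$. Differentiating in $\varphi$ gives the first identity in (8). Differentiating in $\mu$ gives $L\partial_\mu\Theta+h=\Omega'$. Since $\partial_\mu\Theta$ is periodic, averaging gives $\Omega'=\langle h\rangle_\mu$.

Finally, $L-\cos\varphi$ is the Fokker–Planck operator for the drift $-F$. Its range consists of the functions with zero integral, and $\int h\cos\varphi\,d\varphi=-2\pi\gamma$. Thus $k$ exists. ∎

For $h_p=h+(p-1)k$, the identities (8) imply

$$(L-p\cos\varphi)h_p=(p-1)\gamma-(p-1)^2k\cos\varphi.$$

We can therefore fix $\theta\in(0,1/4]$ and $c_0>0$ such that, on $\mathcal X$,

$$h_p>0,\qquad\pm(L-p\cos\varphi)h_p\ge c_0\qquad\text{for }p=1\pm\theta.\tag{9}$$

## III. Slow-fast analysis of infinitesimal perturbations

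Let $\Phi_t$ be the random flow of (1)–(2). Its top Lyapunov exponent is $\lambda_1=\lim t^{-1}\ln\|\nabla\Phi_t\|$. The limit exists almost surely for $\nu_\varepsilon$-almost every initial point [18]. By chaos we mean $\lambda_1>0$.

**Theorem 1.** *For fixed $I_0$, $D>0$ and $\eta\neq0$, as $\varepsilon\to0$,*

$$\lambda_1=-(1+\eta)\,\varepsilon-2\eta(1+\eta)K_\varepsilon\,\varepsilon^2\ln\frac1\varepsilon+O(\varepsilon^2),\qquad K_\varepsilon=\int\frac{\Omega'}{\gamma}\,d\nu_\varepsilon.\tag{10}$$

*Here $c\le K_\varepsilon\le C$. If $B$ has a unique zero $\mu^*$ and $B'(\mu^*)<0$, then $K_\varepsilon$ can be replaced by $\Omega'(\mu^*)/\gamma(\mu^*)$. For $\eta=-1$ and small $\varepsilon$, one has $\lambda_1=0$ exactly.*

Since $\Omega'>0$, the leading term never agrees with (4). In particular, it does not vanish at a fold or a cusp of (3).

To derive (10), let $(x,y)=(\delta\varphi,\delta\mu)$ be a tangent vector. It satisfies $\dot x=-x\cos\varphi+y$ and $\dot y=-\varepsilon(y+\eta x\cos\varphi)$. Because the same term $x\cos\varphi$ occurs in both equations, the substitution $w=y-\varepsilon\eta x$ gives

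$$\dot x=(\varepsilon\eta-\cos\varphi)x+w,\qquad\dot w=-a\varepsilon w-\kappa x,\qquad\kappa=\eta a\varepsilon^2.\tag{11}$$

Suppose $\eta\ne-1$, so that $|\kappa|\asymp\varepsilon^2$, and put $\beta=(1+2\eta)\varepsilon$. The direction $z=\kappa x/w\in\mathbb R\cup\{\infty\}$ obeys

$$\dot z=\kappa+(\beta-\cos\varphi)z+z^2.\tag{12}$$

The logarithmic growth rate of the norm $(w^2+\kappa^2x^2)^{1/2}$ is the continuous function

$$q=-a\varepsilon+\frac{-(1-\kappa)z+(\beta-\cos\varphi)z^2}{1+z^2}.\tag{13}$$

**Lemma 2.** *Let $\eta\ne-1$. Under every stationary law of $(\varphi,\mu,z)$, the mean of $q$ is given by the right-hand side of (10), with an error uniform over these laws.*

Appendix A contains the proof. The idea is as follows. The frozen flow contracts typical tangent vectors but preserves the total length of the circle. This gives $x/w$ a tail with exponent exactly one, which the coupling cuts off at $1/|\kappa|$. Its truncated mean is then of order $\ln(1/|\kappa|)$, too small for the term $\kappa x$ to affect the leading rate.

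*Proof of Theorem 1.* Let $\eta\neq-1$. Start from $\nu_\varepsilon$, with an independent uniformly distributed tangent direction. By Oseledets' theorem [18], $t^{-1}\int_0^tq\,dt'\to\lambda_1$ almost surely. Any limit point of the time-averaged laws of $(\varphi,\mu,z)$ is stationary and gives $q$ the mean $\lambda_1$. Lemma 2 now yields (10), and Lemma 1 gives the bounds on $K_\varepsilon$.

If $\mu^*$ is the only zero and $B'(\mu^*)<0$, then $(\mu-\mu^*)B\le-c(\mu-\mu^*)^2$ on $J$. Stationarity gives $\int(\mu-\mu^*)b\,d\nu_\varepsilon=0$. By (7), $\int(\mu-\mu^*)^2d\nu_\varepsilon=O(\varepsilon)$, so $K_\varepsilon=\Omega'(\mu^*)/\gamma(\mu^*)+O(\sqrt\varepsilon)$.

For $\eta=-1$, system (11) is triangular. Its exponents are $0$ and $-\varepsilon-\int\cos\varphi\,d\nu_\varepsilon$. The latter is negative for small $\varepsilon$ by (7). ∎

## IV. Effects of finite perturbations

Consider two solutions $(\varphi,\mu)$ and $(\tilde\varphi,\tilde\mu)$ with the same noise, and lift their phases to $\mathbb R$. Set

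$$N=\frac{\tilde\varphi-\varphi}{2\pi},\qquad M=\frac{\tilde\mu-\mu}{2\pi\varepsilon},\qquad S=M-\eta N.\tag{14}$$

Thus $N$ measures the net number of extra rotations, or spikes, of the second solution. These variables satisfy

$$\dot N=\varepsilon M-\frac{\sin\tilde\varphi-\sin\varphi}{2\pi},\qquad\dot S=-a\varepsilon M.\tag{15}$$

We also use the corrected phase difference $Z=[\Theta(\tilde\varphi,\mu)-\Theta(\varphi,\mu)]/2\pi$. Since $h$ is positive with mean one over a period, $Z-j$ and $N-j$ have the same sign and comparable size for every integer $j$. By Lemma 1,

$$dZ=\varepsilon\big[h(\tilde\varphi,\mu)M+O(|\sin\pi N|)\big]dt+\frac{\sqrt D}{2\pi}\big[h(\tilde\varphi,\mu)-h(\varphi,\mu)\big]dW.\tag{16}$$

The local time of $Z$ vanishes at every integer $j$. Indeed, the noise coefficient is $O(|Z-j|)$, so the occupation formula makes the local time at level $x$ integrable against $(x-j)^{-2}dx$. Right-continuity in $x$ forces it to vanish at $j$ [19, Chap. VI]. Consequently, the Itô–Tanaka formula has no second-order term for piecewise linear functions of $Z$ with corners at integers.

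### A. Phase slips as a Hawkes process

Let $\bar\mu$ solve (3) with $\bar\mu(0)=\mu_0$. Define a Markov process $(\bar N,\bar M)$ on $\mathbb Z\times\mathbb R$, starting from $(0,M_0)$, by two rules:

- Between jumps, $\bar N$ is constant and $\bar M'=-a\bar M$.
- At rate $\Omega'(\bar\mu(T))\,|\bar M|$, the pair jumps by $(1,\eta)\operatorname{sgn}\bar M$.

On bounded time intervals the rate grows at most linearly with the number of jumps, so there is no explosion. For $\eta,M_0>0$, the process $\bar N$ is a linear Hawkes process [20]. In general we call it a signed Hawkes process.

**Theorem 2.** *Fix $I_0$, $D>0$, $\eta\ne0$ and $\mu_0,M_0\in\mathbb R$. Let $\tilde\varphi(0)=\varphi(0)$, $\mu(0)=\mu_0$ and $\tilde\mu(0)=\mu_0+2\pi\varepsilon M_0$. As $\varepsilon\to0$, the finite-dimensional distributions of $(N,M)(T/\varepsilon)$ converge to those of $(\bar N,\bar M)(T)$.*

The proof is in Appendix B. The limit process contains both relaxation rates. If no slip occurs before $T$, which has probability $1-O(|M_0|)$, then $\bar M(T)=M_0e^{-aT}$. This is the rate in Theorem 1. On the other hand, the jumps contribute the mean drift $\eta\Omega'\bar M$, so

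$$\mathbb E\bar M(T)=M_0\exp\int_0^TB'(\bar\mu(U))\,dU.\tag{17}$$

This is the rate predicted by averaging.

### B. Reliable bursting and noise-induced chaos

**Theorem 3.** *Fix $I_0$, $D>0$ and $\eta\notin\{0,-1\}$. For all sufficiently small $\varepsilon$, the following holds for every pair of distinct initial points in $S^1\times\mathbb R$.*

*(i) If $\eta>-1$, the solutions synchronize almost surely: $M(t)\to0$, and $N(t)$ converges to a random integer $N_\infty$.*

*(ii) If $\eta<-1$, then $\lambda_1>0$, and almost surely the distance between the solutions does not tend to zero.*

Part (i) makes no assumption on the fixed points of (3). In the bistable region, two trials started in different metastable states eventually burst together. Part (ii) includes the globally stable situation of Proposition 1.

We need a trapping estimate that is uniform in $\varepsilon$. It is proved in Appendix C.

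**Lemma 3.** *Let $\eta>-1$ and let $\varepsilon$ be small. For all initial points in $\mathcal X$ and all $j\in\mathbb Z$,*

$$\mathbb P\big(N(t)\to j,\ M(t)\to0\big)\ge1-C\big(|N(0)-j|+|M(0)|\big)^{1-\theta}.\tag{18}$$

*Proof of Theorem 3.* We may assume that both solutions start in $\mathcal X$.

(i) By Lemma 3, the synchronization probability is at least $1/2$ on an open neighborhood $U$ of the diagonal of $\mathcal X^2$.

A smooth control in place of $W$ can steer the mean phase $(\varphi+\tilde\varphi)/2$ to a point with cosine $\varepsilon/2$ and hold it there. In slow time, (15) then gives $N'=M-\sin(\pi N)/2\pi$ and

$$N''+\big(1+\tfrac12\cos\pi N\big)N'+\frac a{2\pi}\sin\pi N=0.$$

This pendulum has strictly positive damping. By LaSalle's principle, $N'$, $\sin\pi N$ and $M$ tend to zero, so the controlled pair enters $U$. Solutions depend continuously on the noise path, and Wiener measure has full support. Hence every pair enters $U$ with positive probability.

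This probability is lower semicontinuous in the initial pair, and so is bounded below on the compact set $\mathcal X^2$. By the Markov property, the conditional probability of synchronization given the past is bounded below at all times. Lévy's zero–one law shows that synchronization is almost sure.

(ii) We use the negative-moment argument of Baxendale and Stroock [21]. Constants in this paragraph may depend on $\varepsilon$. By Lemma 2, $q$ has positive mean under every stationary law. There is therefore a time $t_1$ such that $\mathbb E\int_0^{t_1}q\,dt\ge1$ from every initial point and direction. Otherwise, time averages along a sequence of counterexamples would converge to a stationary law with nonpositive mean. Since $q$ is bounded, for small $\alpha>0$ we obtain

$$\mathbb E\|\nabla\Phi_{t_1}v\|^{-\alpha}\le(1-\alpha/2)\|v\|^{-\alpha}$$

in the norm used in (13).

Let $d_t$ be the corresponding distance between the solutions. Because the noise is additive, the first two derivatives of $\Phi_{t_1}$ and the derivative of its inverse have deterministic bounds. Use Taylor's formula when $d_0$ is small and the bound on the inverse otherwise. This gives

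$$\mathbb E\,d_{t_1}^{-\alpha}\le(1-\alpha/4)\,d_0^{-\alpha}+C.$$

Thus $\sup_n\mathbb E\,d_{nt_1}^{-\alpha}<\infty$, and Fatou's lemma gives $\mathbb P(d_t\to0)=0$. ∎

### C. Avalanches of extra spikes

Counting the extra spikes caused by a perturbation is an established way to probe cortical networks [22]. For the present system, their limiting distribution is explicit.

**Theorem 4.** *In the setting of Theorem 2, let $\eta>0$ and $M_0>0$. Let $\mu_0=\mu^*$ be a fixed point of (3) with $B'(\mu^*)\le0$. Put*

$$n=\frac{\eta\,\Omega'(\mu^*)}{1+\eta}=1+\frac{B'(\mu^*)}{1+\eta},\qquad n_0=\frac{M_0\,\Omega'(\mu^*)}{1+\eta}.$$

*Then $N_\infty$ converges in distribution as $\varepsilon\to0$, with*

$$\lim_{\varepsilon\to0}\mathbb P(N_\infty=j)=\frac{n_0(n_0+nj)^{j-1}}{j!}\,e^{-n_0-nj},\qquad j=0,1,2,\dots\tag{19}$$

*If $B'(\mu^*)=0$, as at a fold, the right-hand side is asymptotic to $n_0(2\pi)^{-1/2}j^{-3/2}$ as $j\to\infty$.*

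*Proof.* With slip times $T_i$, the intensity of $\bar N$ is

$$\Omega'(\mu^*)\Big(M_0e^{-aT}+\eta\sum_{T_i<T}e^{-a(T-T_i)}\Big).$$

By the cluster representation [20], $\bar N(\infty)$ is the total size of a Galton–Watson population with Poisson$(n_0)$ ancestors and Poisson$(n)$ offspring. Since $n\le1$, it is finite and $\bar M(T)\to0$ almost surely. Given $i\ge1$ ancestors, Dwass's formula [23] assigns to the total size $j\ge i$ the probability

$$\frac ij\,e^{-nj}\frac{(nj)^{j-i}}{(j-i)!}.$$

Averaging over $i$ gives the right-hand side of (19). Stirling's formula gives the tail for $n=1$.

It remains to exchange the limits $T\to\infty$ and $\varepsilon\to0$. Let $j_T$ be the integer nearest to $N(T/\varepsilon)$. The Markov property, Lemma 3 and Theorem 2 imply

$$\limsup_{\varepsilon\to0}\mathbb P(N_\infty\ne j_T)\le\mathbb E\min\{1,C\bar M(T)^{1-\theta}\}.$$

The right-hand side tends to zero as $T\to\infty$. Since $j_T$ converges in distribution to $\bar N(T)$, the theorem follows. ∎

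## V. Discussion and outlook

System (1)–(2) has two separate notions of stability. The averaged equation describes the mean response, and its folds are the points where the branching of extra spikes becomes critical. Reliability is decided by the sign of $1+\eta$ and does not change at those folds. Positive feedback can thus produce bistability without any loss of reliability. Strong negative feedback destroys reliability while leaving the averaged dynamics globally stable for $I_0\le1$.

All results concern $\varepsilon\to0$ at fixed $D>0$. We have not estimated how small $\varepsilon$ must be, so we make no claim about the particular values simulated in [6]. Nor does Theorem 3 bound the synchronization time, which in the bistable region should involve the long waiting time for a switch.

The reductions (11) and (15) use the fact that the feedback and the phase velocity contain the same function $\sin\varphi$. For other feedback functions, we expect a slip to change the slow variable by a random amount, and incomplete slips to contribute too. The limit process in that case remains to be determined.

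## Appendix A: Stationary growth rate of tangent vectors

We prove Lemma 2. Fix a stationary law of $(\varphi,\mu,z)$. Its $(\varphi,\mu)$-marginal is $\nu_\varepsilon$, and the generator is

$$\mathcal G=L+\varepsilon b\,\partial_\mu+\big[\kappa+(\beta-\cos\varphi)z+z^2\big]\partial_z.$$

Put $r=(z^2+\kappa^2)^{1/2}$. Then $\dot r=-r\cos\varphi+O(|\kappa|+\varepsilon r+r^2)$. For $|z|\le4$ and $p=1\pm\theta$, equations (8) and (9) give

$$\mathcal G(hz)=h(\kappa+z^2)+O(\varepsilon r),\tag{A1}$$

$$\pm\mathcal G(h_pr^p)\ge c_0r^p-C\big(|\kappa|r^{p-1}+\varepsilon r^p+r^{p+1}\big).\tag{A2}$$

**Step 1: large values of $z$.** We claim that

$$\mathbb P(|z|\ge4)=O(\varepsilon^2),\tag{A3}$$

where the event includes $z=\infty$. On this arc, the coordinate $-1/z$ increases at speed at least $1/2$. Each passage enters at $4$, leaves at $-4$, and lasts at most one time unit. Between two passages, $z$ must cross zero upwards. This is impossible if $\kappa<0$, so in that case the stationary probability is zero.

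For $\kappa>0$, consider on $0\le z\le\delta$ the function

$$V=hz-h_{1+\theta}r^{1+\theta}+\kappa^\theta h_{1-\theta}r^{1-\theta}.$$

Choose $\delta$ small and independent of $\varepsilon$. Then $V\ge cz$, and $V\le C\kappa$ at $z=0$. By (A1), (A2) and $r\ge\kappa$,

$$\mathcal GV\le C\kappa+C\varepsilon r-\tfrac{c_0}2\big(r^{1+\theta}+\kappa^\theta r^{1-\theta}\big)\le C\kappa.$$

The last inequality holds because the bracket is at least $2\kappa^{\theta/2}r$, and $\kappa^{\theta/2}\gg\varepsilon$.

A path starting at $z=0$ stays nonnegative until it hits $\delta$. By optional stopping, it hits $\delta$ before time $t$ with probability at most $C\kappa(1+t)$, uniformly in its initial $(\varphi,\mu)$. This is at most $1/2$ for $t=t_0:=c/\kappa$ with $c$ small.

By the strong Markov property, the probability of $i$ or more successive crossings from $0$ to $\delta$ during $[0,t_0]$ is at most $2^{-i}$. Such a crossing separates any two passages through the arc. The expected time in the arc during $[0,t_0]$ is therefore at most $2$. Stationarity gives (A3).

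**Step 2: moments.** Write $[f]=\mathbb E(f\mathbf 1_{|z|<4})$ and $m_p=[r^p]$. Multiply a test function $V$ by a smooth cutoff that equals one on $|z|\le4$ and vanishes on $|z|\ge5$. Stationarity and (A3) give

$$[\mathcal GV]=O(\varepsilon^2),\tag{A4}$$

provided $V$ is smooth and its $C^2$ norm on $4\le|z|\le5$ is bounded uniformly in $\varepsilon$. All the functions below have this property.

Apply (A4) to (A1) and (A2). For $p=1-\theta$, use $r\ge|\kappa|$ and $r^{2-\theta}\le\delta r^{1-\theta}+\delta^{-\theta}r^2$ with small $\delta$. We obtain

$$m_2\le C(\varepsilon^2+\varepsilon m_1),\qquad m_{1-\theta}\le C(|\kappa|^{1-\theta}+m_2),\qquad m_{1+\theta}\le C(\varepsilon^2+m_2).$$

Since $m_1\le Cm_{1-\theta}$ and $\varepsilon|\kappa|^{1-\theta}=O(\varepsilon^2)$, it follows that

$$m_2+m_{1+\theta}=O(\varepsilon^2),\qquad m_{1-\theta}=O(|\kappa|^{1-\theta}).\tag{A5}$$

**Step 3: the logarithm.** Take $V=z(h\ln r+k)/\gamma$. By (8),

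$$(L-z\cos\varphi\,\partial_z)V=z+\frac{h\cos\varphi}{\gamma}\,\frac{\kappa^2z}{r^2}=z+O(|\kappa|).$$

The remaining terms of $\mathcal GV$ equal

$$\kappa\frac h\gamma\ln r+O\big(|\kappa|+(\varepsilon r+r^2)(1+|\ln r|)\big).$$

Using $0\le\ln(r/|\kappa|)\le C(r/|\kappa|)^{1-\theta}$ and $\varepsilon\le C|\kappa|^\theta$, we arrive at

$$\mathcal GV=z+\kappa\ln|\kappa|\,\frac h\gamma+O\big(|\kappa|+|\kappa|^\theta r^{1-\theta}+r^{1+\theta}\big).$$

By (A3), (7) and Lemma 1, $[h/\gamma]=K_\varepsilon+O(\varepsilon)$. Hence (A4) and (A5) give

$$[z]=\kappa K_\varepsilon\ln(1/|\kappa|)+O(\varepsilon^2).$$

Finally, (13), (A3) and (A5) give $\mathbb Eq=-a\varepsilon-[z]+O(\varepsilon^2)$. Substituting $\kappa=\eta a\varepsilon^2$ proves the lemma. ∎

## Appendix B: Convergence to the slip process

We prove Theorem 2. Enlarge $J$ so that $\mu_0$ is an interior point, and fix a slow time horizon $T_*$. Let $j$ denote the integer nearest to $N$, and let $\mathcal F_t$ be the filtration of $W$.

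**Step 1: localization.** For $\Lambda>|M_0|$, let $\tau$ be the first slow time at which $|Z|+|S|=\Lambda$. By (15), (16) and the absence of local time, the slow-time drift of $|Z|+|S|$ is at most $C(|Z|+|S|)$. Gronwall's inequality gives

$$\mathbb P(\tau\le T_*)\le C/\Lambda.\tag{B1}$$

In Steps 2 and 3, constants may depend on $\Lambda$.

**Step 2: position relative to the nearest integer.** Put $s=\sin\pi N$ and $\Gamma=(\cos\varphi+\cos\tilde\varphi)/2$. The trigonometric identity underlying the Watanabe–Strogatz reduction [24] turns (15) into $\dot s=-\Gamma s+\pi\varepsilon M\cos\pi N$. Since $s(0)=0$,

$$s(t)=\pi\varepsilon\int_0^tM(u)\cos(\pi N(u))\,e^{-\int_u^t\Gamma}\,du.\tag{B2}$$

Apply (6) with $g=\cos\varphi$ to both solutions. For small $\varepsilon$, the integral $\int_u^t\Gamma$ is at least $c(t-u)-C$ plus a martingale increment with quadratic variation at most $C(t-u)$. For a sufficiently small fixed $\alpha\in(0,1)$, therefore,

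$$\mathbb Ee^{-\alpha\int_u^t\Gamma}\le Ce^{-c(t-u)}.$$

Define $Y_\ell(t)=\int_0^{t-\ell}e^{-\int_u^t\Gamma}du$. Split this integral into unit intervals, and use $|\Gamma|\le1$ and the subadditivity of $x^\alpha$. This yields

$$\mathbb EY_\ell(t)^\alpha\le Ce^{-c\ell},\qquad0\le\ell\le t.\tag{B3}$$

Fix $T\in(0,T_*]$ and $\ell\ge1$, and put $t=T/\varepsilon$. On $\{T\le\tau\}$, equations (B2) and (B3) give

$$\sup_{[t-\ell,t]}|s|\le C_\ell\,\varepsilon\,\big(1+Y_0(t-\ell)\big)\longrightarrow0\quad\text{in probability}.\tag{B4}$$

Outside an event of vanishing probability, $N$ thus stays within $o(1)$ of a single integer $j$ during this window. Also, $M=S+\eta N$ varies there by $o(1)$.

Suppose in addition that $|M(t)|\ge\delta$. In (B2), the window contributes to $(-1)^js(t)/(\pi\varepsilon)$ a term with the sign of $M(t)$ and modulus at least $\frac\delta2\int_0^1e^{-u}du>\delta/4$. Earlier times contribute at most $CY_\ell(t)$ in modulus. Since $(-1)^js=\sin\pi(N-j)$, letting first $\varepsilon\to0$ and then $\ell\to\infty$ gives

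$$\mathbb P\big(T\le\tau,\ |M(t)|\ge\delta,\ (N(t)-j)M(t)\le0\big)\to0\quad\text{for every }\delta>0.\tag{B5}$$

**Step 3: the generator.** Let $G(T,j,S)$ be $C^1$ in $(T,S)$ for each integer $j$. Extend it to real values of its second argument by linear interpolation. By (16) and the Itô–Tanaka formula, the slow-time drift of $G(T,Z,S)$ is

$$\partial_TG-aM\partial_SG+\partial_Z^-G\,\big[h(\tilde\varphi,\mu)M+O(|s|)\big],$$

where $\partial_Z^-$ is the left derivative. This drift is bounded before $\tau$. Put $M_j=S+\eta j$, let $M_j^\pm$ be its positive and negative parts, and define

$$\mathcal JG=M_j^+\,[G(T,j+1,S)-G(T,j,S)]+M_j^-\,[G(T,j-1,S)-G(T,j,S)].$$

By (B5), the sign of $M$ selects the side of $j$ on which the slope is taken. Together with (B4), this shows that before $\tau$ the drift equals

$$(\partial_T-aM_j\partial_S)G(T,j,S)+h(\varphi,\mu)\,\mathcal JG(T,j,S),$$

up to a bounded error that tends to zero in probability for each $T>0$.

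We next average $h$. Fix $0\le T_1<T_2\le T_*$ and an $\mathcal F_{T_1/\varepsilon}$-measurable variable $\Xi$ with $|\Xi|\le1$. The process $H(T)=\Xi\,\mathbf 1_{T_1\le T<\tau}\,\mathcal JG$ is bounded and adapted. For fixed $\ell$, (B4) implies

$$\mathbb E\int_{T_1}^{T_2}|H(T)-H(T-\varepsilon\ell)|\,dT\to0.$$

Over a fast time interval of length $\ell$, the phase stays within $C_\ell\varepsilon$ of the solution with frozen $\mu$. The frozen diffusion mixes exponentially, uniformly on $J$. By Lemma 1,

$$\mathbb E\big[h(\varphi(t),\mu(t))\mid\mathcal F_{t-\ell}\big]=\Omega'(\mu(t-\ell))+O(e^{-c\ell})+O(C_\ell\varepsilon).$$

Shift $H$ by $\varepsilon\ell$, condition on $\mathcal F_{t-\ell}$, and use $\mu(T/\varepsilon)\to\bar\mu(T)$. Letting $\varepsilon\to0$ and then $\ell\to\infty$, we may replace $h$ by $\Omega'(\bar\mu(T))$. With

$$\mathcal A=\partial_T-aM_j\partial_S+\Omega'(\bar\mu(T))\,\mathcal J,$$

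we have proved

$$\mathbb E\,\Xi\left(G(T,Z,S)\Big|_{T_1\wedge\tau}^{T_2\wedge\tau}-\int_{T_1\wedge\tau}^{T_2\wedge\tau}\mathcal AG(T,j,S)\,dT\right)\to0.\tag{B6}$$

**Step 4: identification of the limit.** The operator $\mathcal A$ is the space-time generator of $(\bar N,\bar S)$, where $\bar S=\bar M-\eta\bar N$. Stop this process when $|\bar N|+|\bar S|\ge\Lambda$. It then satisfies (B1), and for it the expectation in (B6) is exactly zero.

We compare both processes with a common auxiliary one. Replace $M_j^\pm$ in $\mathcal J$ by smooth, bounded, nonnegative functions of $M_j$ with bounded derivatives. Choose them within $\delta$ of $M_j^\pm$ on the bounded range visited by either process before stopping.

Let $f(j,S)$ satisfy $|f|\le1$ and have a bounded continuous $S$-derivative. Let $G(T,j,S)$ be the expectation of $f$ at time $T_2$ for the auxiliary process started from $(j,S)$ at time $T$. Expansion in the number of jumps shows that $G$ is $C^1$, has bounded $S$-derivative, and solves the auxiliary backward equation. Since $|G|\le1$, we have $|\mathcal AG|\le C\delta$ before stopping, with $C$ independent of $\Lambda$ and $\delta$. Equations (B1), (B4) and (B6) give

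$$\limsup_{\varepsilon\to0}\Big|\mathbb E\,\Xi\,\big[f(j,S)|_{T_2}-G(T_1,j,S)|_{T_1}\big]\Big|\le C(\delta+1/\Lambda).$$

The same bound holds for $(\bar N,\bar S)$.

Apply this estimate backwards through any finite sequence of times. For both processes, expectations of products of test functions are asymptotically within $C(\delta+1/\Lambda)$ of those for the auxiliary process. Let $\delta\to0$ and $\Lambda\to\infty$. Since $N-j\to0$ in probability and $M=S+\eta N$, the theorem follows. ∎

## Appendix C: Trapping near the synchronized state

We prove Lemma 3. Changing the lift of $\tilde\varphi$, we may take $j=0$. We may also assume $(N,S)\ne(0,0)$, which then holds at all times. In this appendix, put

$$p=1-\theta,\qquad r=(N^2+\varepsilon^2S^2)^{1/2},\qquad R=(S^2+\varepsilon N^2)^{1/2}.$$

We work in the box $|N|,|S|\le\delta$, where $\delta$ is small and independent of $\varepsilon$. For initial data outside the box, (18) is trivial once $C$ is large. Inside it, (15) reads

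$$\dot N=-N\cos\varphi+\varepsilon S+O(\varepsilon|N|+N^2),\qquad\dot S=-a\varepsilon(S+\eta N).$$

Let $\mathcal G$ now denote the drift along the two-point motion. We have $\dot r=-r\cos\varphi+O(\varepsilon|S|+\varepsilon r+r^2)$. By (9) and $r\ge\varepsilon|S|$,

$$\mathcal G(h_pr^p)\le-cr^p+C\varepsilon^pR^p.$$

Since $a>0$, Young's inequality gives $R\dot R\le-\frac12a\varepsilon R^2+C\varepsilon N^2$. Using $R^2\ge\varepsilon N^2$, we obtain

$$\mathcal G(R^p)\le-c\varepsilon R^p+C\varepsilon^{p/2}r^p.$$

Finally, (16) gives $\mathcal G|Z|\le C\varepsilon(R^p+r^p)$.

Set

$$V=|Z|+A_1R^p+A_2\varepsilon^{p/2}h_pr^p.$$

The three estimates imply

$$\mathcal GV\le\varepsilon R^p\big(C-cA_1+CA_2\varepsilon^{3p/2-1}\big)+\varepsilon^{p/2}r^p\big(C+CA_1-cA_2\big).$$

Here $3p/2>1$. Choose first $A_1$ large, then $A_2$ large, and then $\varepsilon$ small, so that both brackets are at most $-1$. Since $V\le C(R^p+r^p)$, we get $\mathcal GV\le-c\varepsilon V$.

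Thus $e^{c\varepsilon t}V$, stopped on leaving the box, is a nonnegative supermartingale. On the boundary of the box, $V$ is bounded below independently of $\varepsilon$. The probability of ever leaving is therefore at most

$$CV(0)\le C\big(|N(0)|+|M(0)|\big)^p.$$

On the complementary event, $e^{c\varepsilon t}V$ is almost surely bounded, so $N$ and $M$ tend to zero exponentially. ∎

## Appendix D: The averaged equation for strong negative feedback

We prove Proposition 1. Put $I=I_0+\mu$ and $v=2I/D$. Integrating the explicit stationary density [6, Appendix B] over $\varphi$ gives the classical formula

$$\Omega=\frac D2\,(1-e^{-2\pi v})\left(\sum_{m\ge0}\frac{(2/D)^{2m}}{(m!)^2}\,Q_m\right)^{-1},\qquad Q_m=\int_0^{2\pi}e^{-v\xi}\sin^{2m}\frac\xi2\,d\xi.$$

Two integrations by parts give $4(v^2+m^2)Q_m=2m(2m-1)Q_{m-1}$ for $m\ge1$. Hence

$$\Omega=I\left(\sum_{m\ge0}\binom{2m}{m}\prod_{i=1}^m\frac1{D^2i^2+4I^2}\right)^{-1}.$$

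Thus $\Omega/I$ is positive and increases with $|I|$. In particular, $\Omega'\ge\Omega/I$ for $I\neq0$.

Let $\eta<-1$ and $I_0\le1$, and put $\zeta=a/\eta\in(0,1)$. At a zero of $B$ we have $\mu=\eta(1-\langle\sin\varphi\rangle_\mu)<0$. It follows that $\Omega=\zeta\mu+I_0-1<0$, so $I<0$. Moreover,

$$\Omega-\zeta I=(1-\zeta)I_0-1<0.$$

Therefore $\Omega'\ge\Omega/I>\zeta$, and $B'=\eta(\Omega'-\zeta)<0$ at every zero. Since $B(\mu)=-\mu+O(1)$ as $|\mu|\to\infty$, there is exactly one zero, and it attracts all solutions. ∎
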